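\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathbb M}
\newcommand{\FF}{\mathbb F}
\newcommand{\vt}{\vartheta}
\newcommand{\s}{^\star}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\bg}{\boldsymbol g}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title[Limits to Markovian importance sampling]{Linear stochastic fluid networks under fast modulation:\\ limits to Markovian importance sampling at a single node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study overflow of a single Markov-modulated linear fluid node with light-tailed jobs, when the arrival rates and the transition rates of the background process are both multiplied by $n$. For slow modulation, Boxma, Cahen, Koops and Mandjes obtained an asymptotically efficient algorithm by drawing the background process as a Markov chain and then twisting the input. We show that under fast modulation every scheme of this type can fail, whatever time-dependent transition rates it uses, and that finite mixtures do not repair it. If two explicit constants of the model satisfy an inequality, then every mixture of $K$ Markov laws needs at least $n^{-C}\exp(cn\kappa^K)$ runs, as measured by the variance, for a constant $\kappa\in(0,1)$. We verify the inequality for a class of nodes with service outages, and with $\kappa=1/10$ for a two-state example with exponential jobs. The form of the bound is sharp: for every single node whose job sizes meet a steepness condition, the exponent can be made to decay geometrically in $K$, so that $O(\log n)$ components give polynomially many runs. Under the same condition, a sampler that uses feedback and runs backwards in time needs only $O(\sqrt n)$ runs.
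\end{abstract}

\maketitle

\section{Introduction}

In a \emph{linear stochastic fluid network} \cite{KW}, jobs arrive at Poisson epochs and each node drains at a rate proportional to its content. In the \emph{Markov-modulated} version \cite{KS}, the arrival rate, the job sizes and the drain rates are set by a finite-state Markov chain, the background process.

Boxma, Cahen, Koops and Mandjes \cite{BCKM} multiply the arrival rates by $n$ and use importance sampling to estimate the probability that the content at time $t$ exceeds a level of order $n$. For a single node without modulation they need a number of runs of order $\sqrt n$. For \emph{slow} modulation, in which the background process is not scaled, they first draw the background path from its original Markov law and then twist the input given that path. They prove this to be asymptotically efficient, meaning that the number of runs is subexponential in $n$. In their concluding section they turn to \emph{fast} modulation, in which the background generator is multiplied by $n$ too, and suggest that efficient procedures may be found there for the probability of overflow before time $t$.

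This paper determines how far their approach extends to the fast regime. An atypical background path is now exponentially unlikely, so the law of the background process has to be changed. The natural choice is a Markov chain with time-dependent rates, and the usual remedy when one change of measure fails is to mix a few. We therefore allow any mixture of $K$ Markov laws, with arbitrary rates depending on time and on $n$, followed by any method for sampling the input. Let $\Sigma_n(K)$ be the least number of runs that such a scheme needs. Our results concern one node with light-tailed jobs, under the assumptions of Section \ref{S21}.

\begin{itemize}
\item[$\circ$] Under the explicit condition \eqref{crit}, which involves a number $\kappa\in(0,1)$,
\[\Sigma_n(K)\geqslant n^{-C}\exp(cn\kappa^K),\]
both for overflow at time $t$ and for overflow before $t$ (Proposition \ref{P2}). In particular, no mixture of bounded size is asymptotically efficient. The condition holds with $\kappa=1/10$ for a two-state model with exponential jobs (Example \ref{Ex}). If the outflow stops in some state and the job-size distribution is not modulated, it holds with $\kappa$ arbitrarily close to $1$ for high levels and sufficiently long horizons (Proposition \ref{P3}).
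\item[$\circ$] For overflow at time $t$ we always have $\Sigma_n(K)\leqslant C\sqrt n\,K^{3/2}\exp(Cn\e^{-cK})$ (Proposition \ref{P4}). Under \eqref{crit}, the number of components needed for polynomial efficiency is thus of order $\log n$.
\item[$\circ$] With feedback, $O(\sqrt n)$ runs suffice for both overflow probabilities (Proposition \ref{P1}). For one node this provides the procedure asked for in \cite{BCKM}.
\end{itemize}

The intuition behind the lower bound is as follows. Overflow is caused by a period of slow service just before time $t$, and its probability depends only weakly on when this period starts. A chain with time-dependent rates fixes the starting time too precisely. Each component of a mixture can compensate for shifts of one order of magnitude only, whereas all shifts of size between $n^{-1/2}$ and a constant matter.

\vspace{3mm}

Failures of state-independent importance sampling are well known for tandem Jackson networks \cite{dB,GK} and for non-convex rare sets \cite{GW}; see \cite{DM} for conditions under which one exponential twist is efficient. Finite mixtures of twists were proposed in \cite{SB}, and continuous mixtures in \cite{CL}. The factor $2$ in our condition has a counterpart in the curvature condition for a single mean shift of a Gaussian vector; see \cite[Assumption 2.3]{LRSS}. Our lower bound differs from these results in that it holds against all mixtures of all Markov laws, quantifies the effect of each added component, and arises at one node whose limiting cumulant generating function is smooth and strictly convex. For refined asymptotics under slow modulation, in an infinite-server model, see \cite{BTM}.

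We use several known ideas. Large deviations of rapidly switching systems are governed by a Hamiltonian that is a Perron eigenvalue \cite{BF,FGR}. Feedback samplers can be built from solutions or subsolutions of the associated Hamilton--Jacobi equation \cite{DW,VW}. In general such solutions are not smooth; what we add is that for one node, in reversed time, the characteristics never cross. The lower bound uses Hellinger processes \cite[Ch.~IV]{JS}.

\vspace{3mm}

Section \ref{S2} introduces the model and analyzes the feedback sampler. Section \ref{S3} contains the lower bound and the examples, and Section \ref{S4} the upper bound for mixtures. Section \ref{S5} concludes. Two estimates for fast Markov chains are derived in Appendix A.

\section{Single resource, sampling with feedback}\label{S2}

In this section we identify the decay rate of the overflow probability and construct a sampler that needs $O(\sqrt n)$ runs. Both are used in the later sections.

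\subsection{Preliminaries}\label{S21}

The background process $J(\cdot)$ starts in $j_0\in\{1,\ldots,d\}$ and has generator $nQ$, where $Q=(q_{jk})$ is irreducible with stationary distribution $\pi$. A pair $j\neq k$ with $q_{jk}>0$ is called an \emph{edge}. In state $j$, jobs arrive at rate $n\lambda_j>0$ and the content decays exponentially at rate $r_j\geqslant0$, where $r_{\max}:=\max_jr_j>0$. The job sizes are non-negative, not identically zero, and have moment generating function $\beta_j$. Throughout we assume the steepness condition
\begin{equation}\label{steep}
\bar\vt:=\sup\{\vt:\max_j\beta_j(\vt)<\infty\}>0,\qquad \max_j\beta_j(\vt)\to\infty\ \text{ as }\vt\uparrow\bar\vt .
\end{equation}
It holds, for instance, for exponential and for bounded jobs.

The content $Y_n(\cdot)$ starts at $0$. With $\bar r:=\sum_j\pi_jr_j$, we fix $t>0$ and a level above the fluid limit,
\[a>m(t):=\frac{1-\e^{-\bar rt}}{\bar r}\sum_j\pi_j\lambda_j\beta_j'(0),\]
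and consider
\[p_n:=\PP(Y_n(t)\geqslant na),\qquad \bar p_n:=\PP(\exists s\leqslant t:Y_n(s)\geqslant na).\]
For an unbiased estimator, let $\Sigma_n$ be its second moment divided by its squared mean. The number of runs needed for a given precision and confidence is a constant times $\Sigma_n-1$, so we refer to $\Sigma_n$ as the number of runs.

We take $n$ sufficiently large throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, $K$, the sampler or the background path.

\vspace{2mm}
\noindent$\circ$ \emph{Twisting the input.} We reverse time, and put
\[Z(s):=J(t-s),\qquad \rho(s):=\int_0^sr_{Z(s')}\,\dd s',\qquad G_j(x):=\lambda_j(\beta_j(\e^x)-1).\]
For $x<\log\bar\vt$ we have $G_j''>G_j'\geqslant G_j>0$. As in \cite[Section 4.2]{BCKM},
\[\E\big(\e^{\vt Y_n(t)}\,|\,J\big)=\e^{n\Lambda_J(\vt)},\qquad \Lambda_J(\vt):=\int_0^tG_{Z(s)}(\log\vt-\rho(s))\,\dd s .\]
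\emph{Twisting the input by $\vt$} means using, given $J$, the density $\exp(\vt Y_n(t)-n\Lambda_J(\vt))$. Jobs then arrive at time $t-s$ at rate $n\lambda_{Z(s)}\beta_{Z(s)}(\vt\e^{-\rho(s)})$, and their sizes are exponentially twisted by $\vt\e^{-\rho(s)}$.

Let $\vt$ range over a compact subset of $(0,\bar\vt)$. Given $J$, the twisted $Y_n(t)$ is a sum of $n$ i.i.d.\ variables with mean $\Lambda_J'(\vt)$, variance $\Lambda_J''(\vt)\in[c,C]$ and third absolute moment at most $C$. By the Berry--Esseen theorem its distribution function is within $C/\sqrt n$ of the corresponding normal one. This has two consequences for the twisted conditional law.
\begin{itemize}
\item[(B1)] Every interval of length $1$ has probability at most $C/\sqrt n$.
\item[(B2)] For every $A$ there is an $A'$ such that $[na,na+A']$ has probability at least $1/\sqrt n$ whenever $|\Lambda_J'(\vt)-a|\leqslant A/\sqrt n$.
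\end{itemize}

\vspace{2mm}
\noindent$\circ$ \emph{Twisting the background process.} For $\bg\in\mathbb R^d$, let $\mathcal H(\bg)$ be the Perron eigenvalue of $Q+{\rm diag}\,\bg$, and $f(\bg)>0$ the normalized right eigenvector. Both are smooth, and $\mathcal H$ is convex \cite{Co}. Put
\[\alpha_{jk}(\bg):=q_{jk}\frac{f_k(\bg)}{f_j(\bg)}\quad(j\ne k),\qquad u_j(\bg):=\frac{\partial\mathcal H}{\partial g_j}(\bg).\]
The vector $u$ is the normalized entrywise product of the left and right eigenvectors. It is therefore positive, and it is the stationary distribution of the rates $\alpha_{jk}$.

Let $\bg(\sigma)$ be an adapted process that is bounded and Lipschitz, uniformly over paths. Replacing the rates $nq_{jk}$ by $n\alpha_{jk}(\bg(\sigma))$ gives a law whose log-density with respect to the original law is
\begin{equation}\label{LR}
n\int_0^t\big(g_{J(\sigma)}(\sigma)-\mathcal H(\bg(\sigma))\big)\,\dd\sigma+O(1).
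\end{equation}
Indeed, $\sum_{k\ne j}(\alpha_{jk}-q_{jk})=\mathcal H-g_j$ gives the integral. The sum of $\log(f_k/f_j)$ over the jumps equals the total increment of $\log f_{J(\sigma)}(\bg(\sigma))$ minus its increments between jumps, and both are $O(1)$.

The same facts hold for the reversed generator $\hat Q$, with entries $\hat q_{jk}:=\pi_kq_{kj}/\pi_j$. It has the same $\mathcal H$ and $u$, and we write $\hat\alpha_{jk}$ for its twisted rates.

\subsection{Tail probabilities, change of measure}\label{S22}

Define $g_j(x,y):=G_j(x)-yr_j$ and $H(x,y):=\mathcal H(\bg(x,y))$. Then
\[H_x=\sum_ju_jG_j'>0,\qquad v:=-H_y=\sum_ju_jr_j\in(0,r_{\max}],\qquad v_y\leqslant0,\]
the last by convexity. Convexity and $\mathcal H(\boldsymbol0)=0$ also give $H\leqslant\sum_ju_jg_j$, so that
\begin{equation}\label{Hx}
H_x\geqslant\sum_ju_jG_j\geqslant H+yv .
\end{equation}
We consider the orbits of
\begin{equation}\label{ode}
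\dot x=-v(x,y),\qquad \dot y=-H_x(x,y),
\end{equation}
along which $H$ is constant.

Fix $x<\log\bar\vt$, and let $y\geqslant0$ be such that $h:=H(x,y)>0$. By \eqref{Hx} the orbit from $(x,y)$ reaches the axis $\{y=0\}$ at a finite time $T(x,y)$. It does so transversally, so $T$ is smooth. Define $x_h$ by $H(x_h,0)=h$ and $y_h(x')$ by $H(x',y_h(x'))=h$. Since $\partial y_h/\partial h=-1/v$,
\[T=\int_{x_h}^x\frac{\dd x'}{v(x',y_h(x'))},\qquad
\frac{\partial T}{\partial h}=-\frac1{(vH_x)(x_h,0)}+\int_{x_h}^x\frac{v_y}{v^3}\,\dd x'<0 .\]
As $\partial h/\partial y=-v<0$, we conclude that $\partial T/\partial y>0$.

Next, $T(x,0)=0$, and $T\to\infty$ as $y$ increases to $\sup\{y:H(x,y)>0\}$. If this supremum is infinite, use $T\geqslant y/\max_jG_j'(x)$. If it is finite, then $h\downarrow0$, so $x_h\to-\infty$, and $T\geqslant(x-x_h)/r_{\max}$. Hence for every $\tau\geqslant0$ the equation $T(x,y)=\tau$ has a unique solution $y=U(x,\tau)$, which is smooth and increasing in $\tau$.

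Along the orbit from $(x,U(x,\tau))$ we have $y(s)=U(x(s),\tau-s)$. Differentiating at $s=0$ gives $U_\tau=H_x+H_yU_x$. Since $U(x,0)=0$, the smooth function $V(x,\tau):=\int_0^\tau H(x,U(x,\tau'))\,\dd\tau'$ satisfies
\begin{equation}\label{HJ}
V_x=U,\qquad V_\tau=H(x,U),\qquad V(x,0)=0 .
\end{equation}

We can now define the change of measure. Let $\PP^\circ$ be the law of the model with $J(0)$ drawn from $\pi$. Under $\PP^\circ$ the process $Z$ has generator $n\hat Q$, and $\dd\PP/\dd\PP^\circ=1\{Z(t)=j_0\}/\pi_{j_0}$. Given $\vt=\e^x\in(0,\bar\vt)$, a run under $\QQ$ has two steps.
\begin{itemize}
\item[(i)] Draw $Z(0)$ from $\pi$. With $X(s):=x-\rho(s)$, let $Z$ jump at the rates
\begin{equation}\label{fb}
n\,\nu_{jk}(s,X(s)),\qquad \nu_{jk}(s,x'):=\hat\alpha_{jk}\big(\bg(x',U(x',t-s))\big).
\end{equation}
\item[(ii)] Twist the input by $\vt$.
\end{itemize}
By \eqref{HJ}, the derivative of $V(X(s),t-s)$ is $-r_{Z(s)}U-H$. So \eqref{LR} shows that step (i) has log-density $n(\Lambda_J(\vt)-V(x,t))+O(1)$. Therefore
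\begin{equation}\label{dens}
\frac{\dd\QQ}{\dd\PP^\circ}=\exp\big(\vt Y_n(t)-n\Lambda(\vt)+O(1)\big),\qquad \Lambda(\vt):=V(\log\vt,t),
\end{equation}
uniformly for $\vt$ in compact sets and for bounded horizons. Taking expectations,
\begin{equation}\label{mgf}
\E^\circ\,\e^{\vt Y_n(t)}=\e^{n\Lambda(\vt)+O(1)} .
\end{equation}

It remains to choose $\vt$. On a compact interval all the functions $\Lambda_J(\vt)-c\vt^2$ are convex. By \eqref{mgf} and H\"older's inequality so is $\Lambda(\vt)-c\vt^2$, and hence $\Lambda''>0$. Along the orbit from $(x,U(x,t))$ we have
\[\vt\Lambda'(\vt)=U(x,t)=\int_0^tH_x\,\dd s.\]
As $\vt\downarrow0$ we have $\bg\to\boldsymbol0$, $u\to\pi$ and $v\to\bar r$ uniformly along this orbit, so $\Lambda'(\vt)\to m(t)$. Further, $U\geqslant tH$ by \eqref{Hx}, and $H\geqslant G_j(x)-Ur_j+q_{jj}$ for every $j$. With \eqref{steep} this gives $\Lambda'(\vt)\to\infty$ as $\vt\uparrow\bar\vt$; if $\bar\vt=\infty$, use that $\beta_j$ grows superlinearly.

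There is thus a unique $\vt\s=\e^{x\s}$ with $\Lambda'(\vt\s)=a$. From now on $\QQ$ refers to this value, and $I(a):=\vt\s a-\Lambda(\vt\s)$.

\subsection{Efficiency properties of the feedback sampler}

By \eqref{dens}, the likelihood ratio $L=\dd\PP/\dd\QQ$ is at most $C\e^{-nI(a)}$ on $\{Y_n(t)\geqslant na\}$. Hence $\Sigma_n\leqslant C\e^{-nI(a)}/p_n$, and we need a lower bound on $p_n$.

Applying \eqref{mgf} at $\vt\s\pm n^{-1/2}$ gives $\E_\QQ\exp(\pm(Y_n(t)-na)/\sqrt n)\leqslant C$. Conditioning on $J$, we find $\E_\QQ(\Lambda_J'(\vt\s)-a)^2\leqslant C/n$. Also $\QQ(Z(t)=j_0)\geqslant c$, as one sees from the last $1/n$ time units, because all edge rates lie in $[cn,Cn]$. For $A$ large enough, the events $Z(t)=j_0$ and $|\Lambda_J'(\vt\s)-a|\leqslant A/\sqrt n$ therefore occur together with probability at least $c$. Now (B2) and \eqref{dens} give $p_n\geqslant cn^{-1/2}\e^{-nI(a)}$.

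To treat $\bar p_n$, let $\tau_i:=t-i/n$ for $0\leqslant i\leqslant nt$. Let $\QQ_i$ use the above construction on $[0,\tau_i]$, with horizon $\tau_i$ and twist $\vt\s$, and the original dynamics after $\tau_i$. Let $\bar\QQ$ be the mixture of the $\QQ_i$ with weights proportional to $\exp(nV(x\s,\tau_i))$. Since $V_\tau(x\s,\cdot)\geqslant c$ on $[0,t]$, these numbers sum to at most $C\e^{n\Lambda(\vt\s)}$. By \eqref{dens},
\[\frac{\dd\bar\QQ}{\dd\PP^\circ}\geqslant c\,\e^{-n\Lambda(\vt\s)}\sum_i\e^{\vt\s Y_n(\tau_i)} .\]
If the level $na$ is reached by time $t$, then $Y_n(\tau_i)\geqslant na\e^{-r_{\max}/n}\geqslant na-ar_{\max}$ for some $i$. On that event the likelihood ratio is again at most $C\e^{-nI(a)}$. We have proved the following.

\begin{proposition}\label{P1}
Under the assumptions of Section \ref{S21},
\[c\,n^{-1/2}\e^{-nI(a)}\leqslant p_n\leqslant\bar p_n\leqslant C\e^{-nI(a)} .\]
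Estimating $p_n$ under $\QQ$, or $\bar p_n$ under $\bar\QQ$, takes $\Sigma_n\leqslant C\sqrt n$ runs.
\end{proposition}

\begin{remark}
If all $r_j$ are equal, then $X(\cdot)$ is deterministic and \eqref{fb} defines a Markov chain. The obstruction found in the next section is therefore due to the modulation of the outflow.
\end{remark}

\section{Single resource, mixtures of Markov laws: lower bound}\label{S3}

We now remove the feedback. The plan is to test a given sampler against time shifts of the orbit that corresponds to $\vt\s$.

\subsection{Preliminaries}\label{S31}

A \emph{Markov law} is the law of a chain on $\{1,\ldots,d\}$ that starts in $j_0$ and whose transition rates are integrable deterministic functions on $[0,t]$. A \emph{$K$-component sampler} is a change of measure, giving an unbiased estimator, under which $J$ has a law
\[\MM=\sum_{i=1}^K\omega_i\MM_i,\]
with Markov laws $\MM_i$ and probability weights $\omega_i$. The conditional law of the input is arbitrary, and everything may depend on $n$. The algorithm of \cite[Section 4.2]{BCKM} has $K=1$ and $\MM$ equal to the original law. Let $\Sigma_n(K)$ and $\bar\Sigma_n(K)$ be the infima of $\Sigma_n$ over these samplers, for $p_n$ and $\bar p_n$ respectively.

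Put $p(J):=\PP(Y_n(t)\geqslant na\,|\,J)>0$. Unbiasedness forces the original law of $J$ to be absolutely continuous with respect to $\MM$. By conditioning on $J$, the second moment for either event is at least
\begin{equation}\label{M2}
\mathscr M_n:=\E\Big(p(J)^2\,\frac{\dd\PP}{\dd\MM}\Big).
\end{equation}
Here and in the rest of this section, densities refer to the laws of $J$.

Let $(x(s),y(s))$ be the orbit of \eqref{ode} from $(x\s,\vt\s a)$, so that $y(t)=0$, and let $h>0$ be the value of $H$ on it. We extend the orbit slightly beyond $[0,t]$, and write $g_j(s)$, $u_j(s)$, $v(s)$ and $\alpha_{jk}(s)$ for the values along it. Define
\[w(s):=H_x(x(s),y(s))-y(s)v(s),\qquad S:=\int_0^t\sum_ju_j(s)\,(G_j''-G_j')(x(s))\,\dd s .\]
On the product of $[0,t]$ and the set of edges, define the function $\psi_{jk}(s):=\frac{\dd}{\dd s}\log\alpha_{jk}(s)$ and the measure $\mu$ with density $u_j(s)\alpha_{jk}(s)$. The two constants that matter are
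\[\mathscr C:=v(t)w(t)-v(0)w(0)+\frac{(w(0)-w(t))^2}S,\qquad \mathscr F:=\int\psi^2\,\dd\mu .\]
As we shall see, $\mathscr C$ is the curvature of the decay rate under a time shift, and $n\mathscr F$ plays the role of the Fisher information about that shift. We assume that, for some $\kappa\in(0,1)$,
\begin{equation}\label{crit}
2\,\mathscr C<\varrho^2\mathscr F,\qquad\text{where }\ \varrho:=\frac{1-\kappa}{1+\kappa}.
\end{equation}
Such a $\kappa$ exists precisely when $2\mathscr C<\mathscr F$. Constants may now depend on $\kappa$.

For $|z|$ small, let $\PP_z$ be the Markov law with rates $n\alpha_{jk}(s+z)$ at time $t-s$. Under $\PP_z$ the chain stays close to equilibrium: for $0\leqslant s'\leqslant s\leqslant t$, uniformly in $z$,
\begin{equation}\label{mix}
\big|\PP_z(Z(s')=k\,|\,Z(s))-u_k(s'+z)\big|\leqslant C\big(\e^{-cn(s-s')}+n^{-1}\big);
\end{equation}
see Appendix A. For bounded measurable functions $b_j(s)$, put $\tilde b(s):=b_{Z(s)}(s)-\sum_ju_j(s+z)b_j(s)$. With $\|\cdot\|$ the supremum norm, integrating \eqref{mix} gives
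\begin{equation}\label{avg}
\Big|\E_z\int_0^t\tilde b(s)\,\dd s\Big|\leqslant\frac{C\|b\|}n,\qquad
\E_z\Big(\int_0^t\tilde b(s)\,\dd s\Big)^2\leqslant\frac{C\|b\|^2}n .
\end{equation}
Writing \eqref{M2} as an expectation under $\PP_z$ and applying Jensen's inequality,
\begin{equation}\label{jensen}
\log\mathscr M_n\geqslant2\,\E_z\log\Big(p(J)\frac{\dd\PP}{\dd\PP_z}\Big)+\E_z\log\frac{\dd\PP_z}{\dd\MM}.
\end{equation}
The next two subsections bound the two terms on the right.

\subsection{Tail probabilities under a shifted change of measure}

The averaged version of $\Lambda_J$ under $\PP_z$ is
\[\Lambda_z(\vt):=\int_0^t\sum_ju_j(s+z)\,G_j(\log\vt-\rho_z(s))\,\dd s,\qquad \rho_z(s):=x(z)-x(s+z).\]
At $\vt_z:=\e^{x(z)}$ we have, by \eqref{ode},
\begin{equation}\label{Lz}
\Lambda_z(\vt_z)=\int_z^{t+z}\sum_ju_j(s)G_j(x(s))\,\dd s,\qquad \vt_z\Lambda_z'(\vt_z)=y(z)-y(t+z).
\end{equation}
In particular $\Lambda_0'(\vt\s)=a$. Moreover $(\vt\s)^2\Lambda_0''(\vt\s)=S>0$. For small $|z|$ there is thus a solution $\tilde\vt_z$ of $\Lambda_z'(\vt)=a$ close to $\vt\s$.

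We first show that, for all paths $J$ and all $\vt$ close to $\vt\s$,
\begin{equation}\label{pJ}
\log p(J)\geqslant-n\big(\vt a-\Lambda_J(\vt)\big)-Cn\big(\Lambda_J'(\vt)-a\big)^2-C\log n .
\end{equation}
Suppose that $|\Lambda_J'(\vt)-a|$ is below a suitable small constant. Since $\Lambda_J''\geqslant c$, the equation $\Lambda_J'(\vt_J)=a$ then has a solution in a fixed compact interval, and $\vt_Ja-\Lambda_J(\vt_J)$ exceeds $\vt a-\Lambda_J(\vt)$ by at most $C(\Lambda_J'(\vt)-a)^2$. So \eqref{pJ} follows from (B2) at $\vt_J$. In the remaining case it suffices that $p(J)\geqslant\e^{-Cn}$. This holds because the number of jobs larger than a small constant is Poisson with mean in $[cn,Cn]$, and $Cn$ such jobs cause overflow.

Now take $\vt=\tilde\vt_z$ and put $\Delta(s):=\rho(s)-\rho_z(s)=\int_0^s(r_{Z(s')}-v(s'+z))\,\dd s'$. By \eqref{avg} we have $\E_z\Delta(s)^2\leqslant C/n$, and by \eqref{mix} we have $|\E_z(\Delta(s)\,|\,Z(s))|\leqslant C/n$. Expand the integrand of $\Lambda_J$ to first order in $\Delta(s)$, with remainder $O(\Delta(s)^2)$, and use that the integrand of $\Lambda_J'$ is Lipschitz in $\rho(s)$. Together with \eqref{avg} this yields
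\[\E_z\Lambda_J(\tilde\vt_z)=\Lambda_z(\tilde\vt_z)+O(1/n),\qquad \E_z\big(\Lambda_J'(\tilde\vt_z)-a\big)^2\leqslant C/n .\]
Combining this with \eqref{pJ}, \eqref{LR} and \eqref{avg}, we obtain
\begin{equation}\label{first}
\E_z\log\Big(p(J)\frac{\dd\PP}{\dd\PP_z}\Big)\geqslant-nI_z-C\log n,
\end{equation}
where
\[I_z:=\tilde\vt_za-\Lambda_z(\tilde\vt_z)+\int_z^{t+z}\Big(\sum_ju_j(s)g_j(s)-h\Big)\dd s .\]

To expand $I_z$, use \eqref{Lz} to write it as
\[\Big[\vt_za-th-\int_z^{t+z}y(s)v(s)\,\dd s\Big]+\Big[\big(\tilde\vt_za-\Lambda_z(\tilde\vt_z)\big)-\big(\vt_za-\Lambda_z(\vt_z)\big)\Big].\]
From \eqref{ode} and the boundary values $y(0)=\vt\s a$ and $y(t)=0$,
\[\vt_za-y(z)=w(0)z+O(z^2),\qquad y(t+z)=-w(t)z+O(z^2).\]
The first bracket equals $I(a)$ at $z=0$, because $V(x(s),t-s)$ has derivative $-yv-h$. Its derivative in $z$ is
\[-v(z)\big(\vt_za-y(z)\big)-y(t+z)v(t+z)=\big(v(t)w(t)-v(0)w(0)\big)z+O(z^2).\]
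As for the second bracket, the function $\vt a-\Lambda_z(\vt)$ has at $\vt_z$ the slope $(w(0)-w(t))z/\vt\s+O(z^2)$, by \eqref{Lz}, and the second derivative $-S/(\vt\s)^2+O(|z|)$. So this bracket equals $(w(0)-w(t))^2z^2/(2S)+O(|z|^3)$. Altogether,
\begin{equation}\label{Iz}
I_z=I(a)+\tfrac12\mathscr Cz^2+O(|z|^3).
\end{equation}
The left side of \eqref{first} is at most $\log p_n$, so Proposition \ref{P1} gives $I_z\geqslant I(a)$. Hence $\mathscr C\geqslant0$, and \eqref{crit} implies $\mathscr F>0$.

\subsection{Efficiency properties of mixtures}

We show that some shift $z$, not too small, is far from all $K$ components.

Consider one Markov law. On each edge, write its rate at time $t-s$ as $n\alpha_{jk}(s)\exp(\xi_{jk}(s))$, with $\xi_{jk}(s)\in[-\infty,\infty)$. For $z\neq0$, and a constant $A$ chosen below, put
\[D(z):=\int\min\big\{|\xi-z\psi|,\,A|z|\big\}^2\,\dd\mu .\]
We say that the law \emph{covers} $z$ if $D(z)<\varrho^2\mathscr Fz^2$.

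\vspace{2mm}
\noindent$\circ$ \emph{One law covers only one scale.} Let $\Psi:=\|\psi\|$. Choose $\delta\in(0,\Psi)$, then $b_0>0$, then $R>\Psi/\delta$, such that
\[\int(|\psi|-\delta)_+^2\,\dd\mu-b_0\Psi^2\geqslant\varrho^2\mathscr F,\qquad b_0(\delta R-\Psi)^2\geqslant\mathscr F,\]
and set $A:=2R\Psi$. Suppose that the law covers both $z$ and $z'$, with $|z'|\leqslant|z|$.

Outside the set $B:=\{|\xi|>\delta|z|\}$, the integrand of $D(z)$ is at least $z^2(|\psi|-\delta)_+^2$. As $z$ is covered, $\mu(B)\geqslant b_0$. If we had $|z|>R|z'|$, the integrand of $D(z')$ would be at least $(\delta R-\Psi)^2z'^2$ on $B$, and $z'$ would not be covered. Hence $|z|\leqslant R|z'|$, and so $|z-z'|\,|\psi|\leqslant A|z'|$. It follows that, pointwise,
\[|z-z'|\,|\psi|\leqslant\min\{|\xi-z\psi|,A|z|\}+\min\{|\xi-z'\psi|,A|z'|\}.\]
Taking norms in $L^2(\mu)$ gives $|z-z'|<\varrho(|z|+|z'|)$. Thus $z$ and $z'$ have the same sign, and $|z'|>\kappa|z|$.

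Fix a small $z_0>0$. There are more than $K$ points $\pm z_0\kappa^\ell$ with integer $\ell\in[0,K/2]$, and each component covers at most one of them. So there is a $z$ that no component covers, with
\begin{equation}\label{zsize}
z_0^2\kappa^K\leqslant z^2\leqslant z_0^2 .
\end{equation}

\vspace{2mm}
\noindent$\circ$ \emph{An uncovered shift is unlikely under the mixture.} By \eqref{crit} we can fix $\gamma\in(0,1)$ with $(1-\gamma)\varrho^2\mathscr F>2\mathscr C$. The function
\[\phi(\eta):=\e^\eta-1-\frac{\e^{\gamma\eta}-1}\gamma\]
decreases for $\eta<0$, increases for $\eta>0$, and equals $\frac12(1-\gamma)\eta^2+O(|\eta|^3)$ near $0$.

Write the edge rates of $\MM_i$ as $n\alpha_{jk}(s+z)\exp(\eta_{jk}(s))$, so that $\eta=\xi-z\psi+O(z^2)$. Let $\bar\eta$ be $\eta$ truncated to $[-A|z|,A|z|]$. With the sum running over edges, put
\[\Gamma_i:=n\int_0^t\sum_k\alpha_{Z(s)k}(s+z)\,\phi\big(\bar\eta_{Z(s)k}(s)\big)\,\dd s,\qquad
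N_i:=\Big(\frac{\dd\MM_i}{\dd\PP_z}\Big)^\gamma\e^{\gamma\Gamma_i},\]
where the density is that of the absolutely continuous part. Replacing $\bar\eta$ by $\eta$, and removing any rates of $\MM_i$ off the edges, can only increase $N_i$. After these changes $N_i$ is the density of the Markov law with rates $n\alpha_{jk}(s+z)\exp(\gamma\eta_{jk}(s))$. Hence $\E_zN_i\leqslant1$, and $\E_z\log\max_iN_i\leqslant\log K$. The density of a mixture is at most the largest density of a component, so
\[\E_z\log\frac{\dd\PP_z}{\dd\MM}\geqslant\E_z\min_i\Gamma_i-\frac{\log K}\gamma .\]

Let $\bar\Gamma_i$ be obtained from $\Gamma_i$ by averaging $Z(s)$ over $u(s+z)$, and let $D_i$ be the function $D$ of component $i$. Since $|\bar\eta|=\min\{|\xi-z\psi|,A|z|\}+O(z^2)$ and $z$ is not covered,
\[\bar\Gamma_i=\tfrac12(1-\gamma)\,nD_i(z)+O(n|z|^3)\geqslant\tfrac12(1-\gamma)\varrho^2\mathscr F\,nz^2-Cn|z|^3 .\]
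By \eqref{avg} we have $\E_z(\Gamma_i-\bar\Gamma_i)^2\leqslant Cnz^4$, and therefore $\E_z\max_i|\Gamma_i-\bar\Gamma_i|\leqslant Cz^2\sqrt{nK}$. Because of the truncation, none of these constants depends on the components.

\vspace{2mm}
\noindent$\circ$ \emph{Conclusion.} Inserting these bounds, \eqref{first} and \eqref{Iz} into \eqref{jensen} gives
\[\log\mathscr M_n+2nI(a)\geqslant nz^2\Big(\tfrac12(1-\gamma)\varrho^2\mathscr F-\mathscr C-Cz_0-C\sqrt{K/n}\Big)-C\log(nK).\]
Suppose that $n\kappa^K\geqslant1$, so that $K=O(\log n)$. For $z_0$ small and $n$ large, the expression in parentheses is at least a positive constant. We then apply \eqref{zsize} and the upper bound of Proposition \ref{P1}. If $n\kappa^K<1$, the bound below follows from $\Sigma_n\geqslant1$. This proves our main result.

\begin{proposition}\label{P2}
Suppose that the assumptions of Section \ref{S21} and condition \eqref{crit} hold. There are constants $c,C,n_0>0$ such that, for all $n\geqslant n_0$ and all $K\geqslant1$,
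\[\min\{\Sigma_n(K),\bar\Sigma_n(K)\}\geqslant n^{-C}\exp\big(c\,n\,\kappa^K\big).\]
In particular, a bounded number of components requires exponentially many runs, and a polynomial number of runs requires $K\geqslant(1-o(1))\log n/\log(1/\kappa)$.
\end{proposition}

\begin{remark}
The proof uses the sampler only through \eqref{M2}. The bound thus remains valid if the input is not simulated at all, and the conditional overflow probability given $J$ is evaluated exactly.
\end{remark}

\subsection{Examples}

We verify \eqref{crit} first in a case where all quantities are explicit, and then for a general class of nodes.

\begin{example}\label{Ex}
Let $d=2$, $q_{12}=q_{21}=1$, $\lambda_1=\lambda_2=1$ and $(r_1,r_2)=(0,2)$, and let the jobs be exponential with mean $1$. Then $G:=G_1=G_2=\e^x/(1-\e^x)$ satisfies $G'=G(1+G)$ and $G''-G'=2GG'$. In terms of $\zeta:=f_2/f_1$, the eigenvalue equations give
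\[H=G+\zeta-1,\qquad y=\frac{\zeta^{-1}-\zeta}2,\qquad \alpha_{12}=\zeta,\qquad\alpha_{21}=\zeta^{-1},\qquad v=\frac{2\zeta^2}{1+\zeta^2}.\]
Consider the orbit that starts at $\e^x=1/2$ and $\zeta=1/20$. On it we have $h=1/20$, $G=21/20-\zeta$ and $\dot\zeta=vG'$, and it reaches $y=0$ when $\zeta=1$. It is therefore the orbit of Section \ref{S31} for
\[a=\frac{399}{20},\qquad t=\int_{1/20}^1\frac{\dd\zeta}{v\,G(1+G)}\approx7.87 .\]
Its boundary values are $v(0)=2/401$, $v(t)=1$, $w(0)=2-399/8020$ and $w(t)=21/400$. Furthermore,
\begin{align*}
S&=\int_{1/20}^1\frac{2G}v\,\dd\zeta=\frac{399}{20}+\frac{399}{800}-\log20=17.453\ldots,\\
\mathscr F&=\int_0^t\frac{2\zeta}{1+\zeta^2}\,\frac{\dot\zeta^2}{\zeta^2}\,\dd s
=\int_{1/20}^1\Big(\frac{21}{20}-\zeta\Big)\Big(\frac{41}{20}-\zeta\Big)\frac{4\zeta\,\dd\zeta}{(1+\zeta^2)^2}\\
&=\frac{21}{400}-\frac4{401}+\Big[\frac{31}5(\zeta-\arctan\zeta)-2\zeta^2+2\log(1+\zeta^2)\Big]_{1/20}^1=0.759\ldots
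\end{align*}
This gives $\mathscr C=0.2491\ldots$, so that $2\mathscr C/\mathscr F<2/3<(9/11)^2$. Condition \eqref{crit} holds with $\kappa=1/10$, and every $K$-component sampler needs at least $n^{-C}\exp(cn10^{-K})$ runs.

By the implicit function theorem, the orbit depends continuously on the $\lambda_j$, the $r_j$, the edge rates, $t$ and $a$. The conclusion therefore persists for nearby parameters, including small $r_1>0$.
\end{example}

Now consider any node with a state of outage, say $r_1=0$, for which $\beta_1(\vt)\to\infty$ as $\vt\uparrow\bar\vt$. We take $t\geqslant a>\sup_\tau m(\tau)$. In the rest of this section, constants do not depend on $t$ and $a$.

By \eqref{Hx} we have $th\leqslant y(0)=\vt\s a$. Hence
\[\lambda_1(\beta_1(\vt\s)-1)+q_{11}\leqslant h\leqslant\vt\s a/t\leqslant\vt\s,\]
so $\vt\s$ is at most a constant smaller than $\bar\vt$, and $h\leqslant Ca/t$. Along the orbit, $G_j$ and $G_j'$ are then bounded above and below by constant multiples of $\e^x$, and $G_j''-G_j'$ by constant multiples of $\e^{2x}$. From \eqref{Hx},
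\[0\leqslant w\leqslant C,\qquad yv\leqslant C\e^x\leqslant C .\]
In particular $v(0)\leqslant C/a$. For bounded $y$ the vector $\bg$ is bounded, and so $v$ is bounded away from $0$. It follows that $y(0)\to\infty$ as $a\to\infty$, uniformly in $t\geqslant a$.

We first bound $\mathscr C$ from above. The Perron eigenvalue of $Q-{\rm diag}(r_1,\ldots,r_d)$ is negative, whereas $h>0$. On the part of the orbit where $y\geqslant1$ we thus have $\max_jG_j\geqslant c$, and hence $\e^x\geqslant c$. There both $-\dot y$ and the integrand of $S$ lie in $[c,C]$, so $S\geqslant c(y(0)-1)$. Also $w(t)\leqslant C\min_jG_j(x(t))\leqslant Ch$. For large $a$ we conclude that
\[\mathscr C\leqslant\frac{Ca}t+\frac C{y(0)-1}.\]

We then bound $\mathscr F$ from below. When $y=1$ we have $v\geqslant v_1$ for a constant $v_1>0$. Since $yv\leqslant C$, there is a constant $y_1>1$ such that $v\leqslant v_1/2$ when $y=y_1$. For large $a$ the orbit passes from $y_1$ to $1$, and this takes a time of at most $C$. During that time $\bg$ is bounded, so $u_j\alpha_{jk}\geqslant c$ on the edges. As a stationary mean, $v$ is a smooth function of the $\log\alpha_{jk}$, so that also $|\dot v|\leqslant C\max|\psi_{jk}|$. The Cauchy--Schwarz inequality now gives $(v_1/2)^2\leqslant C\mathscr F$.

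Thus $\mathscr C/\mathscr F\to0$ as $a$ and $t/a$ tend to infinity, which leads to the following statement.

\begin{proposition}\label{P3}
In addition to the assumptions of Section \ref{S21}, suppose that $r_1=0$ and that $\beta_1(\vt)\to\infty$ as $\vt\uparrow\bar\vt$. The latter is automatic if the jobs are bounded or if their distribution does not depend on the state. Then for every $\kappa\in(0,1)$ there is an $a_0$ such that \eqref{crit}, and hence the bound of Proposition \ref{P2}, holds for all $a\geqslant a_0$ and $t\geqslant a_0a$.
\end{proposition}

\section{Single resource, mixtures of Markov laws: upper bound}\label{S4}

This section shows that the geometric dependence on $K$ in Proposition \ref{P2} is the right one. Condition \eqref{crit} is not needed here.

\subsection{Change of measure}

We replace the feedback variable $X(\cdot)$ by a curve that is guessed in advance. Let $\FF$ be the law of $Z$ under $\QQ$, and let $R_0:=r_{\max}t$. For a measurable curve $\chi$ with values in $[x\s-R_0,x\s]$, let $\MM^\chi$ be the law under which $Z$ starts from $\pi$ and has the rates $n\nu_{jk}(s,\chi(s))$.

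Divide $[0,t]$ into $N$ equal blocks $B_1,\ldots,B_N$, where the constant $N$ is chosen below, and put $M:=\lfloor K/(2N+1)^N\rfloor$. For each $\ell\in\{0,\ldots,M-1\}$, take all functions that are constant on the blocks and have values in
\[\{kR_02^{-\ell}/N:k=-N,\ldots,N\}.\]
Add each of them to the orbit $x(\cdot)$, and truncate the sum to $[x\s-R_0,x\s]$. This gives at most $K$ curves $\chi_i$. If $M=0$, we use the single curve $x(\cdot)$.

We draw $Z$ from the uniform mixture $\MM$ of the $\MM^{\chi_i}$, and twist the input by $\vt\s$. Read forwards in time, each $\MM^{\chi_i}$ is a Markov chain with bounded rates, because its marginals are positive. Conditioning each component on $J(0)=j_0$ therefore gives a $K$-component sampler. This conditioning only increases the density on $\{J(0)=j_0\}$, so it suffices to bound the second moment for $\MM$ itself.

\subsection{Efficiency properties of the mixture}

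By \eqref{dens}, (B1) and the lower bound on $p_n$,
\begin{equation}\label{ub}
\Sigma_n(K)\leqslant\frac{C\e^{-2nI(a)}}{p_n^2}\,\E_\QQ\Big(\e^{-2\vt\s(Y_n(t)-na)}1\{Y_n(t)\geqslant na\}\frac{\dd\FF}{\dd\MM}\Big)\leqslant C\sqrt n\;\E_\FF\frac{\dd\FF}{\dd\MM}.
\end{equation}
Let $L_i:=\dd\FF/\dd\MM^{\chi_i}$, so that $\dd\FF/\dd\MM\leqslant K\min_iL_i$. For an edge $(Z(s),k)$, let $\theta_k(s)$ be the ratio of its rate under $\FF$ to its rate under $\MM^{\chi_i}$. Since $\nu_{jk}$ is smooth and positive on the edges,
\[A_i:=n\int_0^t\sum_k\nu_{Z(s)k}(s,\chi_i(s))\,(\theta_k(s)-1)^2(\theta_k(s)+2)\,\dd s\leqslant Cn\|X-\chi_i\|^2 .\]
The identity $(\theta-1)^2(\theta+2)=\theta(\theta^2-1)-2(\theta-1)$ shows that $L_i^2\e^{-A_i}$ is the density obtained by multiplying the rates of $\FF$ by $\theta_k(s)^2$. It thus has mean $1$ under $\FF$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{quant}
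\E_\FF\min_iL_i\leqslant\Big(\E_\FF\sum_iL_i^2\e^{-A_i}\Big)^{1/2}\Big(\E_\FF\,\e^{\min_iA_i}\Big)^{1/2}
\leqslant\sqrt K\Big(\E_\FF\,\e^{Cn\min_i\|X-\chi_i\|^2}\Big)^{1/2}.
\end{equation}

It remains to see how well the curves approximate $X$. Put $\hat v(s,x'):=v(x',U(x',t-s))$ and, for an interval $B\subseteq[0,t]$,
\[W(s):=\int_0^s\big(r_{Z(s')}-\hat v(s',X(s'))\big)\,\dd s',\qquad \Omega_B:=\sup_{s\in B}|W(s)-W(\inf B)| .\]
In Appendix A we show that there are constants $c_0$ and $C$, not depending on $B$, with
\begin{equation}\label{subg}
\E_\FF\exp\big(c_0\,n\,\Omega_B^2/|B|\big)\leqslant C\qquad\text{whenever }|B|\geqslant1/n .
\end{equation}

We have $\dot X=-\hat v(s,X)-\dot W$ and $\dot x=-\hat v(s,x)$, with $X(0)=x(0)$. Gronwall's inequality gives $\|X-x\|\leqslant C\Omega_{[0,t]}$. On the block $B_k$, the function $X-x$ consequently differs from its value at the left endpoint by at most $C\Omega_{[0,t]}/N+\Omega_{B_k}$. If $M\geqslant1$, round these $N$ values using the largest $\ell\leqslant M-1$ with $\|X-x\|\leqslant R_02^{-\ell}$. The rounding error is at most $2\|X-x\|/N+R_02^{1-M}$. Hence, with $C$ independent of $N$,
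\[\min_i\|X-\chi_i\|^2\leqslant C\Big(N^{-2}\,\Omega_{[0,t]}^2+\max_k\Omega_{B_k}^2+4^{-M}\Big),\]
and this also holds for $M=0$.

Insert this into \eqref{quant}, separate the two random terms by the Cauchy--Schwarz inequality, and bound the exponential of the maximum by a sum over the blocks. As $|B_k|=t/N$, we can fix $N$ so large that \eqref{subg} applies to all resulting terms. The last expectation in \eqref{quant} is then at most $C\exp(Cn4^{-M})$. Together with \eqref{ub}, Proposition \ref{P2}, and the fact that $\Sigma_n(K)$ is non-increasing in $K$, this gives the following.

\begin{proposition}\label{P4}
Under the assumptions of Section \ref{S21}, there are constants $c,C,n_0>0$ such that, for all $n\geqslant n_0$ and all $K\geqslant1$,
\[\Sigma_n(K)\leqslant C\sqrt n\,K^{3/2}\exp\big(Cn\,\e^{-cK}\big).\]
In particular, $O(\log n)$ components suffice to estimate $p_n$ with $O(\sqrt n\,(\log n)^{3/2})$ runs.

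If also $2\mathscr C<\mathscr F$, then $n^{-1}\log\Sigma_n(K_n)\to0$ if and only if $K_n\to\infty$, and the number of components needed to estimate $p_n$ with polynomially many runs is of exact order $\log n$.
\end{proposition}

\section{Discussion and concluding remarks}\label{S5}

Under slow modulation, one Markov law for the background process is enough for asymptotic efficiency \cite{BCKM}. Under fast modulation we have seen that no fixed number of Markov laws need be enough, even for one node and two background states. The lower bound carries over to any network in which such a node receives no traffic from other nodes and the rare event concerns that node. The upper bounds are proved for one node only, since the monotonicity of $T$ in Section \ref{S22} relies on the twist being a scalar.

Two questions about the single node remain. Condition \eqref{crit} tests time shifts only, and we do not claim that it is necessary for the failure of finite mixtures. Also, the bases $\kappa$ and $\e^{-c}$ in Propositions \ref{P2} and \ref{P4} need not agree, so the constant in front of $\log n$ is not determined. Proposition \ref{P3} does show that this constant cannot be bounded uniformly in the level and the horizon.

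Finally, we have measured the number of runs through the variance, as in \cite{BCKM}. The lower bound makes no statement about weaker criteria, such as the one based on relative entropy in \cite{CD}.

\section*{Appendix A}

We first derive \eqref{mix}. In forward time $\sigma=t-s$, the chain has under $\PP_z$ a generator $nQ_z(\sigma)$, where $Q_z(\sigma)$ has edge rates in $[c,C]$ and stationary distribution $\tilde u(\sigma):=u(t-\sigma+z)$. By irreducibility, all transition probabilities over a time $1/n$ are at least $c$. The transition matrix over $[\sigma,\sigma']$ therefore multiplies the $\ell^1$-norm of a zero-sum row vector by at most $C\e^{-cn(\sigma'-\sigma)}$. The difference $\epsilon$ between the conditional distribution of the chain and $\tilde u$ solves $\epsilon'=n\epsilon Q_z-\tilde u'$, where $\tilde u'$ is bounded and has zero sum. Variation of constants gives \eqref{mix}.

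We then derive \eqref{subg}. Let $\tilde Q(s,x')$ be the generator with rates $\nu_{jk}(s,x')$. The stationary mean of $r_j$ under this generator is $\hat v(s,x')$. The Poisson equation
\[(\tilde Qb)_j=\hat v-r_j,\qquad \sum_ju_jb_j=0,\]
thus has a unique solution $b(s,x')$, which is smooth. Dynkin's formula for $b_{Z(s)}(s,X(s))/n$ shows that $W=\mathcal N+O(1/n)$, where $\mathcal N$ is a martingale under $\FF$. Its jumps are at most $C/n$ in size, and its predictable quadratic variation over $B$ is at most $C|B|/n$.

We use Bernstein's inequality \cite[Lemma 2.1]{vdG}: if a martingale starts at $0$, has jumps bounded by $\varepsilon$, and has predictable quadratic variation at most $\sigma^2$, then its absolute value reaches $\omega$ with probability at most $2\exp(-\omega^2/(2\sigma^2+2\varepsilon\omega))$. Since $\Omega_B\leqslant r_{\max}|B|$, only $\omega\leqslant r_{\max}|B|$ is relevant. We obtain, for all $\omega\geqslant0$,
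\[\FF(\Omega_B\geqslant\omega)\leqslant C\exp\big(-cn\omega^2/|B|\big).\]
Here the range $\omega\leqslant C/n$, in which the $O(1/n)$ term matters, is absorbed in the prefactor because $|B|\geqslant1/n$. Integrating this tail bound gives \eqref{subg} with $c_0=c/2$.

\end{document}
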